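\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{The Activation Functions that Make Morphological and Max*-Sum Networks Universal Approximators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Max-sum, signed max-sum and max*-sum nodes remove the multiplications from a neural network. Chang, Hamad and Chugg proved that the resulting networks are not universal approximators, assuming no activation for the first two node types and an activation with slope in $[0,1]$ for the third. We replace each of these three results by a necessary and sufficient condition, valid for every continuous activation and every input dimension. In particular, deep max*-sum networks are universal if and only if the activation is not monotone and its modulus of continuity satisfies $\omega(r)>r$ for all $r>0$. The criteria for the three node types are different, and the activation $2|u|$ meets all of them. For $1$-Lipschitz activations we also strengthen the known derivative bound, and obtain a sharp lower bound on the error with which a max*-sum network of any size can imitate one morphological perceptron.
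\end{abstract}

\section{Introduction}

Multiplication accounts for much of the arithmetic cost of an artificial neural network (ANN), and several node operations have been designed to avoid it. The morphological perceptron adds weights to its inputs and takes a maximum \cite{ritter}. Its signed version may negate each term first \cite{sussner}. A third option replaces the maximum by $\max^*(u,v)=\ln(e^u+e^v)$. This is the part of logarithmic number system (LNS) arithmetic that handles positive numbers, so it needs neither sign bits nor log-domain subtraction.

Chang, Hamad and Chugg \cite{chang} showed that none of these three nodes gives a universal approximator, by bounding the derivative of a scalar-input network. Their max-sum and signed max-sum nodes have no activation, and their max*-sum nodes have an activation with $0\le\sigma'\le1$. They suggested that a max-like network is unlikely to be universal unless it is nearly as complex as an LNS network. Fotopoulos and Maragos \cite{fotopoulos} proved multivariate gradient bounds for several deep morphological architectures, and restored universality by adding linear operations and averages of max and min nodes. Other positive results also enlarge the architecture. Maxima and minima of shifted copies of $\pm x_i$ approximate all $1$-Lipschitz functions, and Luo and Fan \cite{luo} obtain universality by placing a linear layer before them. Calafiore, Gaubert and Possieri \cite{calafiore} use a linear layer followed by a difference of two $\max^*$ nodes.

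For sum-product networks the role of the activation is completely known: with one hidden layer, a continuous activation gives universality exactly when it is not a polynomial \cite{leshno}. We know of no corresponding theorem for any of the three nodes above. The classical proofs rescale the input and output of each node, which additive weights cannot do. This paper gives the exact criterion in all three cases, with no linear layers or skip connections. We determine, more precisely, the largest $R$ such that all continuous functions with oscillation at most $R$ can be approximated. Table~\ref{tab:examples} gives examples. The settings of \cite{chang} all lie in its first row.

Section~\ref{sec:background} fixes the model and states the lemmas common to the three cases. Section~\ref{sec:main} presents the theorems and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

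\begin{table}[t]
\centering
\caption{Largest $R$ for which the networks are $R$-universal ($\infty$: universal; $0$: no such $R$)}
\label{tab:examples}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|ccc}
Activation $\sigma(u)$ & max-sum & signed & max*-sum\\ \hline
any $1$-Lipschitz function & $0$ & $0$ & $0$\\
$2u$ & $0$ & $\infty$ & $0$\\
$4u+\sin 2\pi u$ & $0$ & $\infty$ & $\infty$\\
$4\max(u,0)\sin 10\pi u$ & $0$ & $0$ & $\infty$\\
$\sin 2u$ & $2$ & $2$ & $2$\\
$2|u|$ & $\infty$ & $\infty$ & $\infty$
\end{tabular}
\end{table}

\section{Background}\label{sec:background}

Let $Q=[0,1]^n$ with $n\ge1$. We write $\|\cdot\|$ for the sup norm of a vector or function, $\vee$ for the maximum, and $\osc h=\max_Q h-\min_Q h$. The activation $\sigma:\R\to\R$ is always continuous. \emph{Monotone} means nondecreasing or nonincreasing.

A node with inputs $y_1,\dots,y_k$ forms the pre-activation
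\begin{align}
&b\vee\bigvee_i (w_i+y_i) &&\text{(max-sum)},\label{eq:ms}\\
&b\vee\bigvee_i a_i(w_i+y_i) &&\text{(signed max-sum)},\label{eq:sms}\\
&\ln\Big(e^b+\sum_i e^{w_i+y_i}\Big) &&\text{(max*-sum)},\label{eq:star}
\end{align}
where $b,w_i\in\R$ and $a_i\in\{-1,1\}$. As in \cite{chang}, a network uses one node type and has $d$ hidden layers of arbitrary widths, each layer being fully connected to the preceding one only. Hidden nodes apply $\sigma$ to the pre-activation, and the single output node does not.

Let $\cP_d$ be the closure in $C(Q)$ of the networks with $d\ge0$ hidden layers, and let $\cP$ be the closure of $\bigcup_{d\ge1}\cP_d$. For $0<R\le\infty$, the networks are \emph{$R$-universal} if $\cP$ contains every $h\in C(Q)$ with $\osc h\le R$. The case $R=\infty$ is ordinary universal approximation.

Let $\oplus$ denote $\vee$ for the nodes \eqref{eq:ms} and \eqref{eq:sms}, and $\max^*$ for \eqref{eq:star}. We use the following rules throughout, usually without comment.

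\begin{lemma}\label{lem:rules}
Each $\cP_d$ contains the constants. If $g\in\cP_d$ and $c\in\R$, then $g+c$ and $c\oplus g$ lie in $\cP_d$, and $\sigma\circ g\in\cP_{d+1}$. For $d\ge1$, $\cP_d$ is closed under $\oplus$. Also $x_i\in\cP_0$. In the signed case, moreover, $-x_i\in\cP_0$ and $-\sigma\circ g\in\cP_{d+1}$.
\end{lemma}

The ability of $\sigma$ to amplify a signal is measured by
\begin{align}
\omega(r)&=\sup\{|\sigma(u)-\sigma(v)|:|u-v|\le r\},\\
\rho&=\inf\{r\in(0,\infty):\omega(r)\le r\}.
\end{align}
Both may be infinite. A $1$-Lipschitz activation has $\rho=0$, while $\rho=\infty$ means that $\omega(r)>r$ for all $r\in(0,\infty)$.

\begin{lemma}\label{lem:necessary}
Every $f\in\cP_d$ satisfies
\begin{equation}\label{eq:modulus}
|f(\x)-f(\y)|\le\omega^{d}(\|\x-\y\|),
\end{equation}
where $\omega^d$ is the $d$-th iterate. If the networks are $R$-universal, then $R\le\rho$ and, for the nodes \eqref{eq:ms} and \eqref{eq:star}, $\sigma$ is not monotone.
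\end{lemma}

The bound \eqref{eq:modulus} is the argument of \cite{chang} with derivatives replaced by increments. The monotonicity obstruction is familiar from networks with nonnegative weights \cite{wang}. Our main task is to decide whether there are other obstructions.

Call $(A,B)$ a \emph{pair} if $A$ and $B$ are disjoint nonempty compact subsets of $Q$. An \emph{$(r,\epsilon)$-separator} for it is a function $g:Q\to[0,r]$ with $g\le\epsilon$ on $A$ and $g\ge r-\epsilon$ on $B$. A height $r>0$ is \emph{attainable} for a finite list of pairs if, for every $\epsilon>0$, there is one $d\ge1$ such that $\cP_d$ contains an $(r,\epsilon)$-separator for every pair in the list. The common depth matters because there are no skip connections. The next lemma shows that separators of any positive height are enough.

\begin{lemma}\label{lem:amplify}
If every finite list of pairs has an attainable height, then the networks are $R$-universal whenever $0<R\le\rho$.
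\end{lemma}

\section{Approximation Capabilities}\label{sec:main}

We treat the three node types in turn. Each criterion holds for every $n\ge1$ and every $R\in(0,\infty]$.

\subsection{Max-Sum Network}

A max-sum node can clip a signal from below, but not from above. Reducing the top of a signal is left to the activation, and this gives a further obstruction. Call $v$ an \emph{active point} of a function $\tau$ if $\tau$ is not constant on any neighborhood of $v$. Say that $\tau$ \emph{compresses at scale $r$} if it has an active point $v$ with
\begin{equation}\label{eq:compress}
\max_{[v,v+r]}\tau<\tau(v)+r .
\end{equation}

\begin{theorem}\label{thm:ms}
Max-sum networks with a continuous activation $\sigma$ are $R$-universal if and only if $R\le\rho$, $\sigma$ is not monotone, and $\sigma$ compresses at every scale $r\in(0,1)$.
\end{theorem}

The third condition does not follow from the first two. The activation $4u+\sin2\pi u$ is not monotone and has $\rho=\infty$. However, $\sigma(v+\frac34)\ge\sigma(v)+1$ for every $v$, so it does not compress at scale $\frac34$.

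\subsection{Signed Max-Sum Network}

Signs remove the monotonicity obstruction and weaken the compression requirement.

\begin{theorem}\label{thm:sms}
Signed max-sum networks with a continuous activation $\sigma$ are $R$-universal if and only if $R\le\rho$ and, for every $r\in(0,\frac12)$, at least one of $\sigma$ and $-\sigma$ compresses at scale $r$.
\end{theorem}

The second condition cannot be dropped. For $\sigma(u)=4\max(u,0)\sin10\pi u$ we have $\rho=\infty$, and the active points are the $v\ge0$. Each of $\pm\sigma$ reaches at least $4v+\frac45\ge|\sigma(v)|+\frac45$ on $[v+\frac15,v+\frac25]$, so neither compresses at scale $\frac25$. Such examples are exceptional.

\begin{proposition}\label{prop:auto}
Suppose that $\sigma$ is monotone, or that it is not constant on any half-line $(-\infty,c]$. Then signed max-sum networks are $R$-universal if and only if $R\le\rho$.
\end{proposition}

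\subsection{Max*-Sum Network}

For max*-sum nodes, the two obstructions of Lemma~\ref{lem:necessary} are the only ones.

\begin{theorem}\label{thm:star}
Max*-sum networks with a continuous activation $\sigma$ are $R$-universal if and only if $R\le\rho$ and $\sigma$ is not monotone.
\end{theorem}

For the activations considered in \cite{chang} we can also strengthen the negative conclusion.

\begin{theorem}\label{thm:lip}
Let $f$ be a max*-sum network with a $1$-Lipschitz activation. For each $\x\in Q$ there is a probability vector $(p_0,\dots,p_n)$ with $p_0>0$ such that, for all $\y\in Q$,
\begin{equation}\label{eq:exp}
e^{|f(\y)-f(\x)|}\le p_0+\sum_{i=1}^n p_i e^{|y_i-x_i|}.
\end{equation}
Consequently, whatever the depth and width,
\begin{equation}\label{eq:maxerror}
\max_{\x\in Q}\Big|f(\x)-\bigvee_{i=1}^n x_i\Big|\ge\frac12\ln\frac{ne}{n-1+e}.
\end{equation}
For the ReLU, the right side is the infimum of the left side over all networks.
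\end{theorem}

For $n=1$, \eqref{eq:exp} contains the bound $f'<1$ of \cite{chang}. For $n\ge2$ it excludes $\bigvee_i x_i$, which is nondecreasing and $1$-Lipschitz and so cannot be excluded by either of those properties. As $n\to\infty$, the error \eqref{eq:maxerror} tends to $\frac12$, the error of a constant. The model for this result is the lower bound $\frac12-\frac1{2n}$ of Zhang, Jiang, He and Wang \cite{zhang} for sum-product networks with norm-bounded weights.

\subsection{Discussion}

The activation $2|u|$ satisfies all three criteria with $R=\infty$; for \eqref{eq:compress} take $v=-r$. In fixed-point arithmetic it costs an absolute value and a one-bit shift. Thus, as far as the set of node operations is concerned, universality requires much less than LNS arithmetic.

By \eqref{eq:modulus}, no fixed depth is universal when $\omega(r)$ is finite for all finite $r$. For $2|u|$, the necessary depth is only logarithmic in the Lipschitz constant of the target.

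\begin{proposition}\label{prop:depth}
Let $\sigma(u)=2|u|$ and $d\ge2$. Every function in $\cP_d$ is $2^d$-Lipschitz. Conversely, let $h$ be $K$-Lipschitz with $K\le2^{d-1}$. For max-sum and signed max-sum nodes, $h\in\cP_d$. For max*-sum nodes, $h$ is within $C_nK2^{-d}$ of $\cP_d$, where $C_n$ depends only on $n$.
\end{proposition}

The max-sum part of this proposition is the pyramid construction of \cite{luo}, with the slopes supplied by the activation.

\section{Conclusion}\label{sec:conclusion}

We have determined all continuous activations for which max-sum, signed max-sum and max*-sum networks are universal approximators. Universality can fail for only three reasons: the activation does not amplify at some scale, it is monotone, or it does not compress at some scale. Which of these apply depends on the node. We have not bounded the widths of our constructions, so the comparison with LNS networks in total hardware cost remains open.

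\appendices

\section{Proofs of Lemmas \ref{lem:rules}, \ref{lem:necessary} and \ref{lem:amplify}}

\begin{proof}[Proof of Lemma \ref{lem:rules}]
A bias can be removed by letting $b\to-\infty$, and a connection by letting $w_i\to-\infty$ with $a_i=1$. Provided each node keeps at least one term, all signals converge uniformly on $Q$, because $\sigma$ is uniformly continuous on bounded sets. This gives the constants and the (signed) coordinates.

To add $c$, change the output parameters to $b+c$ and $w_i+a_ic$, with $a_i=1$ for unsigned nodes. To form $c\oplus g$, change $b$ to $c\oplus b$. To combine two networks of depth $d\ge1$ by $\oplus$, place them side by side, remove the cross connections and merge the output nodes. To form $\sigma\circ g$, or $-\sigma\circ g$ in the signed case, make the output node hidden and append a new one with weight $0$ and no bias. All these operations are continuous on $C(Q)$, so they pass to closures.
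\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:necessary}]
Each of \eqref{eq:ms}--\eqref{eq:star} is $1$-Lipschitz in the sup norm, so \eqref{eq:modulus} follows by induction on the layers.

If $R>\rho$, choose $0<r<H<R$ with $\omega(r)\le r$. By \eqref{eq:modulus}, every $f\in\cP$ has $|f(\x)-f(\y)|\le r$ whenever $\|\x-\y\|\le r$. The function $H\min(1,x_1/\delta)$ with $\delta=\min(r,1)$ violates this and has oscillation $H$.

If $\sigma$ is monotone and the nodes are unsigned, then by induction the signals in a layer are either all nondecreasing in $x_1$ or all nonincreasing in $x_1$. Hence every $f\in\cP$ is monotone in $x_1$, which excludes $c|x_1-\frac12|$ for all $c>0$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:amplify}]
Fix a finite list of pairs, and enlarge it so that it contains $(B,A)$ whenever it contains $(A,B)$. We first show that every height in $(0,\rho)$ is attainable.

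\emph{Step 1: lowering the height.} Let $r$ be attainable and $0<r'<r$. The map $\psi_b(u)=(b\oplus u)-(b\oplus0)$ is nondecreasing and $1$-Lipschitz, and $\psi_b(0)=0$. The value $\psi_b(r)$ is continuous in $b$, with limits $r$ at $-\infty$ and $0$ at $+\infty$. Choose $b$ with $\psi_b(r)=r'$. Composition with $\psi_b$ preserves $\cP_d$ and turns $(r,\epsilon)$-separators into $(r',\epsilon)$-separators. So $r'$ is attainable.

\emph{Step 2: raising the height.} Let $r_*>0$ be the supremum of the attainable heights, and suppose $r_*<\rho$. Then $\omega(r_*)>r_*$. By continuity there is a compact interval of length less than $r_*$ on which the minimum $m$ and maximum $M$ of $\sigma$ satisfy $M-m>r_*$. Let $p<q$ be points of this interval at which these two values are taken, in either order. Then $\sigma([p,q])=[m,M]$, and $q-p$ is attainable by Step~1.

If $g\in\cP_d$ is a $(q-p,\epsilon)$-separator for $(A,B)$, then $\sigma(p+g)-m\in\cP_{d+1}$ is an $(M-m,\epsilon')$-separator, for $(A,B)$ if $\sigma(p)=m$ and for $(B,A)$ otherwise. Here $\epsilon'\to0$ as $\epsilon\to0$, independently of $g$. As the list is symmetric, $M-m$ is attainable, a contradiction. Hence $r_*\ge\rho$.

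\emph{Step 3: assembling the target.} Since $\cP$ is closed, contains the constants and is invariant under adding them, it suffices to treat $h$ with $\min h=0$ and $\max h=H\in(0,\rho)$. For $N\ge1$ put $t_k=kH/N$. By Steps~1 and~2, some $\cP_d$ with $d\ge1$ contains $(H,\epsilon)$-separators $g_k$ for all the pairs
\[
(\{h\le t_{k-1}\},\{h\ge t_k\}),\qquad 1\le k\le N.
\]
According as $\oplus$ is $\vee$ or $\max^*$, define
\begin{align*}
F(z_1,\dots,z_N)&=\bigvee_{k=1}^N(z_k+t_k-H),\quad\text{or}\\
F(z_1,\dots,z_N)&=\ln\sum_{k=1}^N\frac{e^{t_k}-e^{t_{k-1}}}{e^H-1}\,e^{z_k}.
\end{align*}
Then $f=F(g_1,\dots,g_N)\in\cP_d$. In both cases $F$ is nondecreasing and $1$-Lipschitz. For $0\le j\le N$, it equals $t_j$ when its first $j$ arguments are $H$ and the others are $0$.

If $t_{j-1}\le h(\x)\le t_j$, then $g_k(\x)\ge H-\epsilon$ for $k<j$ and $g_k(\x)\le\epsilon$ for $k>j$. Hence $t_{j-1}-\epsilon\le f(\x)\le t_j+\epsilon$. Thus $\|f-h\|\le H/N+\epsilon$, which is arbitrarily small.
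\end{proof}

\section{Proofs of Theorems \ref{thm:ms} and \ref{thm:sms}}

Put $\Gamma=\{\sigma\}$ and $\ell=1$ for max-sum nodes. Put $\Gamma=\{\sigma,-\sigma\}$ and $\ell=\frac12$ for signed nodes. The compression condition in both theorems is then
\begin{quote}
(C) For each $r\in(0,\ell)$, some $\tau\in\Gamma$ compresses at scale $r$.
\end{quote}
Given distinct $\x,\y\in Q$, define the \emph{overshoot} of $g\in C(Q)$ by
\[
\Delta(g)=\max_Q g-\big(g(\x)\vee g(\y)\big)\ge0.
\]

\begin{lemma}\label{lem:Cnec}
If (C) fails, the networks are not $R$-universal for any $R>0$.
\end{lemma}

\begin{proof}
Suppose no $\tau\in\Gamma$ compresses at scale $r\in(0,\ell)$. Let $\y=(1-r,0,\dots,0)$. Let $\x=\bm0$ in the max-sum case and $\x=(r,0,\dots,0)$ in the signed case, so that $\x\ne\y$. The set
\[
\cI=\{g\in C(Q): g(\x)=g(\y)\ \text{or}\ \Delta(g)\ge r\}
\]
is closed and invariant under adding constants. It contains the constants, the coordinates and, in the signed case, their negatives.

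It is also closed under $\vee$. Let $g=g_1\vee g_2$ with $g_1,g_2\in\cI$ and, without loss of generality, $g(\x)<g(\y)=g_1(\y)$. Then $g_1(\x)<g_1(\y)$, so $\max g\ge\max g_1\ge g(\y)+r$.

Next let $g\in\cI$ and $\tau\in\Gamma$, with $\tau(g(\x))\ne\tau(g(\y))$. Let $M$ be the larger of these two values and $J$ the closed interval between $g(\x)$ and $g(\y)$. The set $\{u\in J:\tau(u)=M\}$ is a nonempty closed proper subset of $J$, so it has a boundary point $v$ relative to $J$. This point is active and $\tau(v)=M$. Since $g(Q)$ is an interval and $\Delta(g)\ge r$, we have $[v,v+r]\subseteq g(Q)$. The failure of \eqref{eq:compress} gives $\max_Q\tau\circ g\ge M+r$. So $\cI$ is closed under composition with $\tau$.

Every network is built by these operations, so $\cP\subseteq\cI$. For $c>0$, the function $\z\mapsto-c\|\z-\y\|$ is not in $\cI$, and its oscillation is at most $c$.
\end{proof}

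\begin{lemma}\label{lem:overshoot}
Assume (C) and let $\x\ne\y$. There are functions $g\in\bigcup_{d\ge0}\cP_d$ with $g(\x)\ne g(\y)$ and $\Delta(g)$ arbitrarily small.
\end{lemma}

\begin{proof}
Let $r$ be the infimum of $\Delta(g)$ over all $g\in\bigcup_{d\ge0}\cP_d$ with $g(\x)\ne g(\y)$. Choose $i$ with $x_i\ne y_i$. The $i$-th coordinate and its negative have overshoots $1-\max(x_i,y_i)$ and $\min(x_i,y_i)$, whose sum is less than $1$. Hence $r<\ell$.

Suppose $r>0$, and take $\tau\in\Gamma$ and an active point $v$ satisfying \eqref{eq:compress}. By continuity there is $\gamma>0$ with
\begin{equation}\label{eq:gamma}
\max_{[v-\gamma,v+r+2\gamma]}\tau<\min_{[v-\gamma,v+\gamma]}\tau+r.
\end{equation}
Take $g\in\cP_d$ with $\Delta(g)<r+\gamma$ and, exchanging $\x$ and $\y$ if needed, $g(\x)<g(\y)$. As $v$ is active, there are $u_1<u_2$ in $[v-\gamma,v+\gamma]$ with $\tau(u_1)\ne\tau(u_2)$ and $u_2-u_1\le g(\y)-g(\x)$. The function
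\[
\tilde g=u_1\vee\big(g-g(\y)+u_2\big)\in\cP_d
\]
has $\tilde g(\x)=u_1$, $\tilde g(\y)=u_2$, and values in $[v-\gamma,v+r+2\gamma]$. So $\tau\circ\tilde g\in\cP_{d+1}$ takes different values at $\x$ and $\y$. By \eqref{eq:gamma} its overshoot is less than $r$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:ms} and \ref{thm:sms}]
Necessity follows from Lemmas~\ref{lem:necessary} and~\ref{lem:Cnec}. For sufficiency we verify the hypothesis of Lemma~\ref{lem:amplify}.

\emph{Step 1: two local maps.} There are $\tau\in\Gamma$ and $p<q$ with $\tau(p)<\tau(q)$. In Theorem~\ref{thm:ms} this holds because $\sigma$ is not monotone. In Theorem~\ref{thm:sms} it holds because $\rho>0$, so $\sigma$ is not constant. Let $a$ be the last point of $[p,q]$ with $\tau(a)=\tau(p)$, and put $U(u)=\tau(a+u)-\tau(a)$. Define $V$ in the same way from a strict decrease of a member of $\Gamma$. For some $\eta>0$,
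\[
U(0)=V(0)=0,\qquad V<0<U\ \text{ on }(0,\eta].
\]
Composition with $U$ or $V$ maps $\cP_d$ into $\cP_{d+1}$.

\emph{Step 2: rules for exact separators.} For $d\ge1$, let $\cE_d$ be the set of pairs that have a $(c,0)$-separator $g\in\cP_d$ for some $c>0$. Replacing $g$ by $(g\vee s)-s$ lowers its height to any smaller positive value.

Suppose $d\ge0$ and $g\in\cP_d$ satisfies
\begin{equation}\label{eq:weak}
0\le g\le\eta,\quad g=0\text{ on }A,\quad g>0\text{ on }B.
\end{equation}
Then $c=-\max_B V\circ g$ is positive, and $0\vee(V\circ g+c)$ shows that $(B,A)\in\cE_{d+1}$.

In particular, $(A,B)\in\cE_d$ implies $(B,A)\in\cE_{d+1}$. It also implies $(A,B)\in\cE_{d+1}$. Indeed, take a separator of height $c\le\eta$, let $c'\in(0,c]$ maximize $U$ on $[0,c]$, lower the height to $c'$, and compose with $U$. The result is a $(U(c'),0)$-separator.

So the sets $\cE_d$ increase with $d$, and their union $\cE$ is symmetric. Finitely many pairs in $\cE$ have exact separators of a common depth and height. Taking their maximum gives
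\begin{equation}\label{eq:or}
(A_j,B_j)\in\cE\ \ \forall j\ \Longrightarrow\ \Big(\bigcap_j A_j,\bigcup_j B_j\Big)\in\cE
\end{equation}
for finite families with $\bigcap_jA_j\ne\emptyset$. Membership in $\cE$ is also preserved when $A$ and $B$ are replaced by nonempty compact subsets.

\emph{Step 3: every pair lies in $\cE$.} Let $\x\ne\y$. Lemma~\ref{lem:overshoot} gives $g$ with $\Delta(g)\le\eta/2$ and, by symmetry, we may assume $g(\x)<g(\y)$. Choose $g(\x)<s<t<g(\y)$ with $g(\y)-s\le\eta/2$. Then $(g\vee s)-s$ satisfies \eqref{eq:weak} for the sets $\{g\le s\}$ and $\{g\ge t\}$. Thus any two distinct points have compact neighborhoods in $Q$ that form a pair in $\cE$.

We finish with the covering argument of the Stone--Weierstrass theorem. Let $(A,B)$ be any pair and fix $\x\in A$. Cover $B$ by finitely many of the neighborhoods just found for points $\y\in B$. By \eqref{eq:or}, there is a compact neighborhood $A_{\x}$ of $\x$ with $(A_{\x},B)\in\cE$, and so $(B,A_{\x})\in\cE$. Covering $A$ by finitely many $A_{\x}$ and using \eqref{eq:or} again gives $(B,A)\in\cE$, and so $(A,B)\in\cE$.

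By Step~2, every finite list of pairs has an attainable height, and Lemma~\ref{lem:amplify} applies.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:auto}]
We check (C) when $\rho>0$. Then $\sigma$ is not constant, so it has an active point. If $\sigma$ is monotone, the nonincreasing one of $\pm\sigma$ compresses at every scale.

In the other case the active points form a closed set that is unbounded below. Suppose neither of $\pm\sigma$ compresses at scale $r$, and let $\tau$ be either one. For $v\in\R$ let $v'$ be the largest active point with $v'\le v$. Then $\tau$ is constant on $[v',v]$, so the failure of \eqref{eq:compress} at $v'$ gives $v^+\in(v,v+r]$ with $\tau(v^+)\ge\tau(v)+r$.

Iterate this from any $v_0<0$. We get an increasing sequence with $\tau(v_k)\ge\tau(v_0)+kr$, and continuity forces $v_k\to\infty$. Some $v_k$ lies in $[0,r]$, and then $kr\ge|v_0|$. Hence $\max_{[0,r]}\tau\ge\tau(v_0)+|v_0|$. Adding these inequalities for $\tau=\sigma$ and $\tau=-\sigma$ gives
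\[
\max_{[0,r]}\sigma-\min_{[0,r]}\sigma\ge2|v_0|
\]
for all $v_0<0$, which is impossible.
\end{proof}

\section{Proof of Theorem \ref{thm:star}}

Necessity is Lemma~\ref{lem:necessary}. Assume from now on that $\sigma$ is not monotone and $\rho>0$. In particular, $\sigma$ is not $1$-Lipschitz. A max*-sum node cannot clip exactly, so we build separators differently. We produce arbitrary shapes at vanishing amplitude and then amplify them, compensating in advance for the distortion. Using an activation in its linear regime is a standard device; see for example \cite{kidger}.

\begin{lemma}\label{lem:smooth}
There is a $C^\infty$ function $\tau$ such that $g\in\cP_d$ implies $\tau\circ g\in\cP_{d+1}$, and such that $\tau'$ takes a positive value, a negative value, and a value of modulus greater than $1$.
\end{lemma}

\begin{proof}
Let $\kappa$ be a smooth probability density supported in $[-\delta,\delta]$, and put
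\[
\tau(u)=\ln\int e^{\sigma(u+s)}\kappa(s)\,ds .
\]
This function is smooth. By Riemann sums, $\tau\circ g$ is a uniform limit of functions $\ln\sum_j c_je^{\sigma(g+s_j)}$ with $c_j>0$, and these lie in $\cP_{d+1}$. As $\delta\to0$, $\tau\to\sigma$ pointwise. Being non-monotone and not being $1$-Lipschitz are witnessed by strict inequalities at finitely many points, so $\tau$ has both properties for small $\delta$. The mean value theorem completes the proof.
\end{proof}

Put $T_a(u)=\tau(a+u)-\tau(a)$. For $d\ge1$, let $\cW_d$ be the set of $G\in C(Q)$ for which there are $f_t\in\cP_d$, $t>0$, with
\begin{equation}\label{eq:tangent}
\|f_t/t-G\|\to0\quad\text{as }t\downarrow0 .
\end{equation}

\begin{lemma}\label{lem:dense}
The sets $\cW_d$ increase with $d$, and their union $\cW$ is a dense linear subspace of $C(Q)$.
\end{lemma}

\begin{proof}
Clearly $0\in\cW_d$. If $f_t$ and $\tilde f_t$ represent $G$ and $\tilde G$ in \eqref{eq:tangent}, then $f_{ct}$ represents $cG$ for $c>0$, and
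\[
\ln\big(\tfrac12e^{f_{2t}}+\tfrac12e^{\tilde f_{2t}}\big)
\]
represents $G+\tilde G$. So $\cW_d$ is a convex cone. Also $T_a\circ f_t\in\cP_{d+1}$ represents $\tau'(a)G$. Since $\tau'$ takes both signs, $\pm\cW_d\subseteq\cW_{d+1}$. Hence $\cW$ is a linear space.

For $g\in\cP_d$, the functions $\ln(1+te^g)$ show that $e^g\in\cW_d$. Let $\phi(s)=e^{\tau(\ln s)}$ for $s>0$, and let $\phi_k$ be its $k$-th iterate. Applying $\tau$ a total of $k\ge1$ times to a single node shows that
\begin{equation}\label{eq:ridge}
\phi_k\Big(b+\sum_i w_ie^{x_i}\Big)\in\cW\qquad(b,w_i>0).
\end{equation}
For each $m\ge0$ there are $k\ge1$ and $b>0$ with $\phi_k^{(m)}(b)\ne0$. If $\phi$ is not a polynomial, take $k=1$. If it is one, its degree is at least $2$ because it is not monotone, so the degrees of the $\phi_k$ are unbounded.

Now we differentiate in the weights, as in \cite{leshno}. Let $\mu$ be a finite signed measure on $Q$ that annihilates $\cW$. Integrate \eqref{eq:ridge} against $\mu$, apply $\partial_{\bm w}^{\bm\alpha}$ for a multi-index $\bm\alpha$, and let $\bm w\to\bm0$. This gives
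\[
\phi_k^{(|\bm\alpha|)}(b)\int_Q e^{\bm\alpha\cdot\x}\,d\mu(\x)=0 .
\]
So $\mu$ annihilates every $e^{\bm\alpha\cdot\x}$. These functions span a dense subspace by the Stone--Weierstrass theorem, so $\mu=0$. The Hahn--Banach and Riesz theorems show that $\cW$ is dense.
\end{proof}

The next lemma uses Koenigs' linearization of a map at a fixed point \cite{koenigs}. We include the short argument.

\begin{lemma}\label{lem:ball}
There is $c>0$ with the following property. For any continuous $h_1,\dots,h_N:Q\to[-c,c]$ and any $\epsilon>0$, there is one $d\ge1$ such that every $h_j$ is within $\epsilon$ of a member of $\cP_d$.
\end{lemma}

\begin{proof}
Choose $a$ with $|\tau'(a)|>1$ and put $T=T_a\circ T_a$. Then $T(0)=0$ and $\lambda=T'(0)>1$. For some $c>0$ and $\theta<1$, there is a smooth map $S$ on $I=[-2c,2c]$ with
\[
T(S(u))=u,\qquad S(0)=0,\qquad 0<S'\le\theta .
\]
Its iterates satisfy $|S^j(u)|\le2c\theta^j$ and $T^j(S^j(u))=u$ on $I$. Put $L_k=\lambda^kS^k$. Then
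\[
\ln L_k'(u)=\sum_{j=0}^{k-1}\ln\big(\lambda S'(S^j(u))\big).
\]
The function $\ln(\lambda S')$ is Lipschitz on $I$ and vanishes at $0$, so the $j$-th term is $O(\theta^j)$ uniformly on $I$. Hence $L_k'$ converges uniformly, and there is $m>0$ with $L_k'\ge m$ on $I$ for all $k$. As $L_k(0)=0$, the maps $L_k$ converge uniformly to a continuous function $L$.

Let $h:Q\to[-c,c]$ be continuous and $0<\epsilon\le c$. By Lemma~\ref{lem:dense}, some $\cW_d$ contains a $G$ with $\|G-L\circ h\|<m\epsilon/2$. Let $f_t$ represent $G$, and write $g_k=f_{\lambda^{-k}}$. For all large $k$,
\[
\|\lambda^kg_k-L_k\circ h\|<m\epsilon .
\]
Since $L_k'\ge m$, for each $\x$ there is $u\in I$ with $|u-h(\x)|\le\epsilon$ and $\lambda^kg_k(\x)=L_k(u)$. This says that $g_k(\x)=S^k(u)$, so $T^k(g_k(\x))=u$. Therefore
\[
T^k\circ g_k\in\cP_{d+2k},\qquad\|T^k\circ g_k-h\|\le\epsilon .
\]
For finitely many targets we can use the same $d$, because the $\cW_d$ increase, and then the same $k$.
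\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:star}]
Let $(A_j,B_j)$ be finitely many pairs and let $0<\epsilon<c$. Choose continuous $h_j:Q\to[\epsilon/2,c-\epsilon/2]$ equal to $\epsilon/2$ on $A_j$ and to $c-\epsilon/2$ on $B_j$. Lemma~\ref{lem:ball} with accuracy $\epsilon/2$ gives $(c,\epsilon)$-separators of a common depth. So $c$ is attainable, and Lemma~\ref{lem:amplify} completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:lip}}

\begin{proof}
Fix $\x$, and call $f$ \emph{good} if \eqref{eq:exp} holds for some probability vector and all $\y$. Constants and coordinates are good. Adding a constant or applying a $1$-Lipschitz activation preserves goodness.

Let $f=\ln\sum_ke^{g_k}$ with every $g_k$ good. Put $q_k=e^{g_k(\x)-f(\x)}$, so that $\sum_kq_k=1$, and put $\delta_k=g_k(\y)-g_k(\x)$. By convexity of $s\mapsto1/s$,
\begin{align*}
e^{f(\y)-f(\x)}&=\sum_kq_ke^{\delta_k},\\
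e^{f(\x)-f(\y)}&\le\sum_kq_ke^{-\delta_k}.
\end{align*}
Hence $e^{|f(\y)-f(\x)|}\le\sum_kq_ke^{|\delta_k|}$. So $f$ is good, its vector being the $q$-average of the vectors of the $g_k$. By induction every network is good. Assigning $(1,0,\dots,0)$ to the output bias gives $p_0>0$.

Take $\x=\bm0$, choose $j\ge1$ with $p_j\le1/n$, and let $\y$ be the $j$-th unit vector. Then \eqref{eq:exp} gives
\[
|f(\y)-f(\bm0)|\le\ln\Big(1+\frac{e-1}{n}\Big).
\]
The target increases by $1$ between these points. Twice the error is therefore at least $1-\ln(1+\frac{e-1}{n})=\ln\frac{ne}{n-1+e}$.

Conversely, on $Q$ we have
\[
\ln\Big(1+\frac{n-1}{e}\Big)\le\ln\sum_ie^{x_i}-\bigvee_ix_i\le\ln n .
\]
The two bounds differ by $\ln\frac{ne}{n-1+e}$, so a shift of $\ln\sum_ie^{x_i}$ attains \eqref{eq:maxerror}. For the ReLU this function lies in $\cP_1$, since $\ln\sum_ie^{x_i}\ge0$ on $Q$.
\end{proof}

\section{Proof of Proposition \ref{prop:depth}}

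\begin{proof}
The first claim is \eqref{eq:modulus} with $\omega(r)=2r$. For bounded $g$ and large $C$ we have $\sigma(g\pm C)=\pm2g+2C$, so $g\in\cP_k$ implies $\pm2g\in\cP_{k+1}$. Put $M=2^{d-1}$. For $\z\in\R^n$, let $D_{\z}(\x)$ be the $\oplus$-sum of the $2n$ functions $\pm M(x_i-z_i)$. Then $D_{\z}\in\cP_{d-1}$ and $-2D_{\z}\in\cP_d$.

If $\oplus=\vee$, then $D_{\z}(\x)=M\|\x-\z\|$ and
\[
h(\x)=\max_{\z\in Q}\big(h(\z)-2D_{\z}(\x)\big).
\]
Maxima over finer and finer finite grids converge uniformly, so $h\in\cP_d$.

If $\oplus=\max^*$, extend $h$ to a bounded $K$-Lipschitz function on $\R^n$ by clipping each coordinate to $[0,1]$. Let $\bm\xi$ be a random vector whose density $\kappa$ is proportional to $(\sum_i2\cosh\xi_i)^{-2}$. This expression is at most $e^{-2\|\bm\xi\|}$, so the density exists and $\mathbb{E}\,e^{\|\bm\xi\|}<\infty$. Put
\[
f(\x)=\ln\int_{\R^n}e^{h(\z)}M^n\kappa(M(\x-\z))\,d\z .
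\]
The integrand is a constant multiple of $e^{h(\z)-2D_{\z}(\x)}$. Truncating the integral and taking Riemann sums shows that $f\in\cP_d$. Since $e^{f(\x)}=\mathbb{E}\,e^{h(\x-\bm\xi/M)}$ and $K\le M$, Jensen's inequality gives
\[
|f(\x)-h(\x)|\le\ln\mathbb{E}\,e^{K\|\bm\xi\|/M}\le\frac KM\ln\mathbb{E}\,e^{\|\bm\xi\|}.
\]
This is the claim with $C_n=2\ln\mathbb{E}\,e^{\|\bm\xi\|}$.
\end{proof}

\end{document}
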